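# On the possible limit distributions of the Padé poles of a stationary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized eigenvalues of the Hankel pencil of a complex stationary process have been claimed to become uniformly distributed on the unit circle because of stationarity alone. It is shown that, on the contrary, every probability measure on the Riemann sphere is the limit of their condensed density, and the limit in probability of their empirical measure, for some bounded mixing white noise. Two sharp restrictions are then proved for stationary processes whose pencils are almost surely regular. Under a logarithmic moment, an almost sure limit must be carried by the unit circle, and every probability measure on the circle is such a limit for some bounded ergodic white noise. If the moments up to order four are those of Gaussian white noise, the uniform law is the only possible nonrandom limit in probability. Moments up to order three do not suffice.

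*Key words*: Hankel pencils; Padé approximants; condensed density; stationary processes.

*MSC*: 15B52, 41A21, 60G10

## Introduction

Given $n=2p$ consecutive terms $a_t,\dots,a_{t+n-1}$ of a complex sequence, the exponential interpolation problem asks for a sum of $p$ exponentials taking these values. Its nodes are computed as the generalized eigenvalues of the pencil formed by the Hankel matrices
$$U_0=[a_{t+i+j}]_{i,j=0}^{p-1},\qquad U_1=[a_{t+i+j+1}]_{i,j=0}^{p-1},$$
that is, as the roots of
$$q_{t,p}(z)=\det(U_1-zU_0)=\sum_{j=0}^pq_jz^j .$$
This polynomial is the denominator of the $[p-1,p]$ Padé approximant to $\sum_{k\ge0}a_{t+k}z^{-k}$, so we call its roots *poles*. Its coefficients satisfy
$$\sum_{j=0}^pq_ja_{t+i+j}=0,\qquad 0\le i<p.\tag{1}$$

Let $a=(a_k)_{k\in\mathbb Z}$ be a strictly stationary process. We call it *nondegenerate* if almost surely no $q_{t,p}$ vanishes identically. This is the case when $a$ *has densities*, meaning that its finite-dimensional distributions are absolutely continuous. Let $\nu_{t,p}$ be the probability measure on the Riemann sphere which gives mass $1/p$ to each pole, missing roots being placed at $\infty$. Write $\nu_p=\nu_{0,p}$. The *condensed density* is the measure $h_n=E\nu_p$. We denote by $\lambda$ the uniform probability measure on the unit circle $\mathbb T$.

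In [1] the limit $h_n\to\lambda$ was obtained for complex Gaussian white noise. In [3] numerical evidence was given that this behavior does not depend on the noise. In [2] it was proved that $h_n$ is the same for all spherically distributed noises with densities. It was also stated there [2, Th. 1] that stationarity alone gives the limit $\lambda$, by an argument which approximates the process with periodic ones. Later, clustering theorems for independent or log-concave coefficients were proved in [5], for approximants far from the diagonal of the Padé table.

For deterministic series, poles can be prescribed along subsequences of orders (see [4] and its references). Zeros of orthogonal polynomials on the circle can have every probability measure on the closed disc as a limit point of their distribution [9]. In the opposite direction, it was proved in [7] that for a convergent series the center of expansion attracts a zero proportion of the poles along a subsequence. These results do not say which limits are compatible with stationarity.

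Here that question is answered. A *white noise* is a centered stationary process with uncorrelated terms and finite positive variance. It is *circular* if its law is invariant under multiplication by constants of modulus one. Mixing is meant in the sense of ergodic theory. We prove the following for nondegenerate processes.

- Every probability measure on the sphere is the limit of $h_n$, and the limit in probability of $\nu_p$, for some bounded circular mixing white noise. The convergence holds along the full sequence of orders. Thus [2, Th. 1] fails in both its radial and its angular part. The results of [2] on spherical noise are not affected.
- For stationary processes with $E\log^+|a_0|<\infty$, the possible almost sure limits of $\nu_p$ are exactly the probability measures on $\mathbb T$. Each occurs for a bounded ergodic white noise.
- For a white noise satisfying a fourth moment bound, the only possible nonrandom limit in probability is $\lambda$. We do not claim that a limit exists.

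A circular white noise has the same moments up to order three as a complex Gaussian white noise. So four is exactly the order up to which moments must be Gaussian to exclude every nonrandom limit in probability other than $\lambda$.

There are two sections. The noises are constructed in the first, and the restrictions are proved in the second.

## 1. Noises with prescribed Padé poles

The sphere carries the chordal distance, normalized to have diameter one. The corresponding Wasserstein distance $d$ between probability measures metrizes weak convergence. A sequence has *rank at most $r$* if it satisfies a linear recurrence whose characteristic polynomial is monic of degree $r$. Rank is subadditive.

Rapidly decreasing point masses are a familiar way of steering zeros of orthogonal polynomials (cf. [10]). The first lemma shows that this survives the addition of any sequence of low rank, however large.

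**Lemma 1.** *For $l\ge1$ and $\Delta>0$ there is $\theta(l,\Delta)\in(0,1]$ with the following property. Let $\zeta_1,\dots,\zeta_l,\infty$ have mutual distances at least $\Delta$, and let $p=l+r$ with $0\le r\le l$. Suppose that for $0\le k<2p$*
$$a_k=b_k+\sum_{j=1}^lc_j\zeta_j^k+\varepsilon_k,\qquad c_j\ne0,\qquad|\varepsilon_k|\le\theta(l,\Delta)\min_j|c_j|,$$
*where $b$ has rank at most $r$. If $q_{0,p}\not\equiv0$, then*
$$d\Big(\nu_p,\ \frac1l\sum_{j\le l}\delta_{\zeta_j}\Big)\le\Delta+\frac{2r}p .$$

*Proof.* Let $B$ be the characteristic polynomial of $b$. Let $F=Bq_{0,p}$, scaled so that its coefficient vector has norm one. Its degree is at most $3l$. For a sequence $s$, define a linear functional by $\mathcal L_s(z^k)=s_k$.

If $\deg g<l$, then $\deg Bg<p$, so $\mathcal L_a(Fg)=0$ by (1). Also $\mathcal L_b(Fg)=0$, because $B$ divides $Fg$. Taking for $g$ the Lagrange polynomial of $\zeta_i$ gives
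$$|F(\zeta_i)|=|\mathcal L_\varepsilon(Fg)|/|c_i|\le C(l,\Delta)\,\theta .$$
If $F$ had no root within $\Delta/3$ of $\zeta_i$, its factorization would give $|F(\zeta_i)|\ge c(l,\Delta)>0$. So for small $\theta$ there is such a root for each $i$. These $l$ roots are distinct, and at most $r$ of them are roots of $B$. Hence at least $p-2r$ poles lie within $\Delta/3$ of distinct points $\zeta_i$. $\square$

**Theorem 1.** *Let $\zeta_1,\zeta_2,\dots$ be distinct nonzero complex numbers and let $\mu_p=\frac1p\sum_{j\le p}\delta_{\zeta_j}$. There is a bounded circular mixing white noise with densities such that*
$$E\,d(\nu_p,\mu_p)\le C\,\frac{\log\log p}{\sqrt{\log p}},\qquad p\ge3,$$
*where $C$ is an absolute constant. In particular, for every probability measure $\mu$ on the sphere there is such a noise for which $\nu_p\to\mu$ in probability and $h_n\to\mu$.*

*Proof.* The second assertion follows from the first by choosing the $\zeta_j$ so that $\mu_p\to\mu$. For the first we use a random hierarchy of blocks, in the spirit of the cutting and stacking in [8]. Each stage has finite rank and carries a small signal which steers the poles at the orders between the previous stage and its own.

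*The steering vectors.* Fix $m\ge1$ and put $L=L_m=2^{(m+1)^2}$. Let $0<\Delta\le1/m$ be a lower bound for the mutual distances of $\zeta_1,\dots,\zeta_L,\infty$. Choose $\gamma=\gamma_m>0$ so small that
$$\gamma^{L+1}+\sum_{l<j\le L}\gamma^j|\zeta_j|^k\le\theta(l,\Delta)\min_{j\le l}\gamma^j|\zeta_j|^t\qquad(1\le l\le L,\ \ 0\le t,k<L).$$
This is possible because the left side is $O(\gamma^{l+1})$. Put $v_k=\sum_{j\le L}\gamma^j\zeta_j^k$ for $0\le k<L$.

Suppose that $0\le t\le L-2p$, that $b$ has rank at most $r\le p/2$, and that $c\neq0$. Since $d(\mu_{p-r},\mu_p)\le r/p$, Lemma 1 gives
$$a_k=b_k+c\,(v_{t+k}+\varepsilon_k),\ \ |\varepsilon_k|\le\gamma^{L+1}\ \ (0\le k<2p)\quad\Longrightarrow\quad d(\nu_p,\mu_p)\le\frac1m+\frac{3r}p.\tag{2}$$

Complete $v$ to an orthogonal basis $v^1=v,v^2,\dots,v^L$ of $\mathbb C^L$ whose vectors have equal length. Let $\iota$ be a random index with $P(\iota=i)=\rho_i>0$ and $\rho_1=m/(m+1)$. Independently, let $\xi$ be uniform on $\mathbb T$ and $\eta$ uniform on the unit polydisc of $\mathbb C^L$. The vector
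$$Y^m=c_m\Big(\xi\,\rho_\iota^{-1/2}v^\iota+\tfrac12\gamma^{L+1}\eta\Big)$$
is circular and has a density. Its covariance is a multiple of the identity. Its coordinates are bounded by a constant $\beta_m$ proportional to $c_m$. Choose the $c_m>0$ recursively so that
$$\sum_{j>m}\beta_j\le\tfrac12c_m\gamma_m^{L_m+1}\qquad\text{for all }m.\tag{3}$$

*The process.* Let $X^0=0$. At stage $m$ draw the following, independently of each other and of the previous stages:

- $N=N_m=2^s$, with $s$ uniform on $\{m^2+1,\dots,(m+1)^2\}$, together with an offset $u=u_m$ uniform on $\{0,\dots,N-1\}$;
- $K=K_m$, uniform among the first $m^3$ primes;
- $\omega=\omega_m$, uniform on $\mathbb T$;
- copies $Y^{m,i}$ of $Y^m$ for $i\ge0$, and copies $X^{m-1,i}$ of $X^{m-1}$ for $i\ge1$.

Put $X^{m-1,0}=X^{m-1}$. Define $K$ words of length $N$ by $W^i_j=X^{m-1,i}_{j-u}+Y^{m,i}_j$, and set
$$X^m_k=\omega^lW^i_j\quad\text{if}\quad k+u=(lK+i)N+j,\quad l\in\mathbb Z,\ \ 0\le i<K,\ \ 0\le j<N .$$
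Since $X^m_{k+KN}=\omega X^m_k$, the rank of $X^m$ is at most $K_mN_m$.

By induction, $X^m$ is a circular white noise bounded by $\sum_{j\le m}\beta_j$. Indeed, given $N,K,u,\omega$, the words are independent and circular, and their common law does not depend on $u$. A shift by one block replaces $(W^0,\dots,W^{K-1})$ by $(W^1,\dots,W^{K-1},\omega W^0)$, which has the same law. As $u$ is uniform, $X^m$ is stationary. Terms with different $l$ are uncorrelated because $\omega$ is uniform. Terms with different $i$ are uncorrelated by independence, and terms within one word are uncorrelated by induction.

The block containing the origin is $I_m=[-u_m,N_m-u_m)$. By the Borel–Cantelli lemma, almost surely every integer lies in $I_m$ for all large $m$. So $a_k=\lim X^m_k$ exists, and
$$a_k=X^m_k+\sum_{j>m}Y^{j,0}_{k+u_j}\qquad\text{for }k\in\bigcap_{j>m}I_j.\tag{4}$$
The limit is a bounded circular white noise. It has densities, because every finite window is covered by (4) for some $m$, and $Y^{m+1,0}$ has a density and is independent of everything else on the right side and of the blocks $I_j$.

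*The poles.* For large $n$ define $M$ by $M^2<\log_2n\le(M+1)^2$. Put $J=M$ if $N_M\le n$, and $J=M-1$ otherwise. Then $N_J\le n<N_{J+1}$, and $K_J\le M^4$ by Chebyshev's bound for the primes.

Outside an event of probability $O(M^{-1}\log M)$, none of $N_{M-1},N_M,N_{M+1}$ lies in $[n/M^5,Mn]$. Moreover $N_{j+1}\ge2N_j$, and $P([0,2n)\not\subset I_j\mid N_j)\le2n/N_j$. Therefore, with probability $1-O(M^{-1}\log M)$,
$$K_JN_J\le n/M,\qquad[0,2n)\subset\bigcap_{j>J}I_j,\qquad\iota=1\ \text{ in }Y^{J+1,0}.\tag{5}$$
Let $n=2p$. On this event, (3) and (4) show that (2) applies with $m=J+1$, $b=X^J$ and $t=u_{J+1}$. It gives $d(\nu_p,\mu_p)\le7/M$. Since $d\le1$, the stated bound follows.

*Mixing.* Let $\phi,\psi$ be bounded Lipschitz functions on $\mathbb C^\ell$. We evaluate them on the windows $[0,\ell)$ and $[n,n+\ell)$, where $n$ is now any large integer. By (4) and (5), replacing $a$ by $X^J$ changes the expected product by $o(1)$.

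The point $n$ lies in the block of $X^J$ with index $s=\lfloor(n+u_J)/N_J\rfloor$, and $1\le s\le n$. So $s$ has at most $(M+1)^2$ prime factors. Given $J$ and $s$, the prime $K_J$ is uniform among at least $(M-1)^3$ primes. Hence, with probability tending to one, $K_J$ does not divide $s$ and each window lies within a single block.

Condition on $N_M,N_J,K_J,u_J,\omega_J$, and suppose that this event holds. The two windows then come from different words, so they are independent. Each is within $\beta_J$, coordinatewise, of a vector distributed as $(X^{J-1}_0,\dots,X^{J-1}_{\ell-1})$. Consequently
$$E\,\phi(a_0,\dots,a_{\ell-1})\,\psi(a_n,\dots,a_{n+\ell-1})\to E\phi(a_0,\dots,a_{\ell-1})\;E\psi(a_0,\dots,a_{\ell-1}).$$
Such functions and their shifts are dense in $L^2$, so $a$ is mixing. $\square$

Choosing the $\zeta_j$ in long consecutive batches gives a single noise for which every probability measure on the sphere is a limit point of $h_n$. One can also have $\mu_p\to\lambda$ while $\mu_p(|z|<1/2)$ tends to zero as slowly as desired. So even when the universal limit holds, it can be approached arbitrarily slowly.

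At the block lengths $N_m$ the construction above loses control of the poles. For measures on the circle this can be avoided by joining the blocks smoothly.

**Theorem 2.** *For every probability measure $\mu$ on $\mathbb T$ there is a bounded circular ergodic white noise with densities such that $\nu_p\to\mu$ almost surely.*

*Proof.* *The tones.* Let $w_j$ be the Poisson integral of $\mu$ at radius $1-1/j$. It is a positive real-analytic density on $\mathbb T$. Take independent random variables $\zeta_j$ with laws $w_j\lambda$ and $\xi_j$ with law $\lambda$. By the strong law, $\mu_l=\frac1l\sum_{j\le l}\delta_{\zeta_j}\to\mu$ almost surely. Choose constants $\Delta_l\to0$ such that $\zeta_1,\dots,\zeta_l,\infty$ are $\Delta_l$-separated with probability at least $1-2^{-l}$. Almost surely this separation holds for all large $l$.

Each process
$$Y^j_k=\gamma_j\,w_j(\zeta_j)^{-1/2}\,\xi_j\,\zeta_j^k$$
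is a circular white noise. Its modulus lies between positive constants $\gamma_j'\le\gamma_j''$ proportional to $\gamma_j$. Define the nonincreasing sequence
$$\eta_l=\tfrac12\min_{i\le l}\theta(i,\Delta_i)\,\min_{j\le l}\gamma'_j .$$
Choose the $\gamma_j>0$ recursively so that $\sum_j\gamma_j''\le1$ and $\sum_{j>l}\gamma''_j\le\eta_l$ for all $l\geq1$.

*The process.* Put $X^0=0$ and
$$X^m_k=\varphi_m(y_m+k\alpha_m)\,X^{m-1}_k+\big(1-\varphi_m(y_m+k\alpha_m)\big)\,\tilde X^{m-1}_k+Y^m_k .$$
Here $\tilde X^{m-1}$ is a copy of $X^{m-1}$ and $y_m$ is uniform on $[0,\frac12)$. They are independent of each other, of the tones and of the previous stages. The function $\varphi_m$ is a Fejér mean of the $1$-periodic indicator of $[0,\frac12)$. Thus $0<\varphi_m<1$ and $\varphi_m(y+\frac12)=1-\varphi_m(y)$.

By this symmetry, the law of $X^m$ is unchanged if $y_m$ is taken uniform on $[0,1)$. So $X^m$ is a circular white noise, bounded by $\sum_{j\le m}\gamma_j''\le1$. Each of its paths is a sum of at most $r_m$ exponentials, where $r_0=1$ and $r_m=2(2\deg\varphi_m+1)r_{m-1}+1$. Note that $r_{m-1}\ge m$ and that $r_m$ does not depend on $\alpha_m$.

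The parameters are chosen in the following order.

(a) An integer $L_m>L_{m-1}$ with $L_m\ge mr_{m-1}$, where $L_0=0$.

(b) The function $\varphi_m$, so that $\varphi_m\ge1-2^{-m}\eta_{L_m}$ on $[2^{-m},\frac12-2^{-m}]$.

(c) A number $\alpha_m>0$ so small that $|\varphi_m(y+k\alpha_m)-\varphi_m(y)|\le2^{-m}\eta_{L'}$ for all $y$ and all $|k|\le L'=\max(L_m,mr_m)$.

For ergodicity we shall also take $L_m$ large in terms of the law of $X^{m-1}$, and exclude countably many values of $\alpha_m$.

Almost surely $y_m$ lies in the interval of (b) for all large $m$. Then $|X^m_k-X^{m-1}_k-Y^m_k|\le4\cdot2^{-m}\eta_{L_m}$ for $|k|\le L_m$. So $a=\lim X^m$ exists and is a bounded circular white noise. For large $m$,
$$\Big|a_k-X^m_k-\sum_{j>m}Y^j_k\Big|\le4\cdot2^{-m}\eta_{L_{m+1}},\qquad|k|\le L_{m+1}.\tag{6}$$

*Densities.* On a window of length $n$ we can write
$$a_k=Z_k+\sum_{j\le2n}\Phi_{j,k}Y^j_k,\qquad\Phi_{j,k}=\prod_{m>j}\varphi_m(y_m+k\alpha_m)>0,$$
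where $(Z,\Phi)$ is independent of $(\xi_j,\zeta_j)_{j\le2n}$. Given $(Z,\Phi)$, the window is a real-analytic function on $\mathbb T^{4n}$. Its derivative in $\arg\xi_j$ is $(i\Phi_{j,k}Y^j_k)_k$, and these vectors span $\mathbb C^n$ over $\mathbb R$ as $(\xi_j,\zeta_j)$ varies. So the function has real rank $2n$ at some point, and hence almost everywhere. The window therefore has a density.

*The poles.* Let $L_m<n=2p\le L_{m+1}$, with $m$ large. If $n>mr_m$, then $X^m$ has rank at most $n/m$. Otherwise, (c) shows that on $[0,n)$ it is within $2\cdot2^{-m}\eta_n$ of a sequence of rank at most $2r_{m-1}+1\le3n/m$. Subtracting $Y^1,\dots,Y^m$ raises the rank by at most $m\le n/m$.

Put $r=\lfloor4n/m\rfloor$ and $l=p-r$. By (6), for $0\le k<n$,
$$a_k=b_k+\sum_{j\le l}Y^j_k+\varepsilon_k,\qquad|\varepsilon_k|\le\eta_l+6\cdot2^{-m}\eta_n\le2\eta_l,$$
where $b$ has rank at most $r$. Lemma 1 gives $d(\nu_p,\mu_l)\le\Delta_l+16/m$. Hence $\nu_p\to\mu$ almost surely.

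*Ergodicity.* Fix a sequence of real Lipschitz functions of finitely many coordinates which is uniformly dense among the real continuous functions on $\{|z|\le1\}^{\mathbb Z}$. Let $F$ be one of them and let $S$ be the shift. Let $\sigma_m$ be the spectral measure, on $\mathbb R/\mathbb Z$, of the sequence $F(S^kX^m)-EF(X^m)$. The variances of its Birkhoff averages tend to $v_m=\sigma_m(\{0\})$.

To compute $\sigma_m$, take $y_m$ uniform on $[0,1)$. Up to an error which tends to zero in $L^2$ as $m\to\infty$, uniformly in $k$, the variable $F(S^kX^m)$ equals $F(S^kX^{m-1})$ or $F(S^k\tilde X^{m-1})$, according to the half of $\mathbb R/\mathbb Z$ containing $y_m+k\alpha_m$. Therefore, uniformly in $k$,
$$\hat\sigma_m(k)=g(k\alpha_m)\,\hat\sigma_{m-1}(k)+o(1),\qquad g(y)=1-2\operatorname{dist}(y,\mathbb Z).$$
The function $g$ has mean $\frac12$ and an absolutely convergent Fourier series. We require that no $l\alpha_m$ with $l\in\mathbb Z\setminus\{0\}$ be an atom of $\sigma_{m-1}$, for any $F$ in our sequence. Averaging over $k$ then gives $v_m=\frac12v_{m-1}+o(1)$, so $v_m\to0$.

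Take $L_{m+1}$ so large that, for the first $m$ functions $F$, the average of $F(S^kX^m)$ over $0\le k<L_{m+1}/2$ has variance at most $v_m+1/m$. By (6), the variances of the same averages for $a$ tend to zero. Thus the Birkhoff limit of every $F$ is constant, and $a$ is ergodic. $\square$

## 2. Restrictions on the limit distribution

We work in the variable $x=1/z$, and put
$$f(x)=\sum_{k\ge0}a_kx^k,\qquad f_t(x)=\sum_{0\le k<t}a_kx^k .$$
If $a$ is stationary and $E\log^+|a_0|<\infty$, the Borel–Cantelli lemma gives $\limsup_{|k|\to\infty}|a_k|^{1/|k|}\le1$ almost surely. Then $f$ is analytic in the unit disc. We write $\|\cdot\|$ for the maximum modulus on the closed unit disc and $\langle\cdot\rangle_r$ for the mean over $|x|=r$. Factorization shows that a polynomial $A$ satisfies
$$\log\|A\|\le\langle\log|A|\rangle_r+(\deg A)\log(2/r),\qquad0<r\le1.\tag{7}$$

For a probability measure $\nu$ on the sphere define
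$$V_\nu(x)=\int\log\frac{|1-\zeta x|}{\sqrt{1+|\zeta|^2}}\,d\nu(\zeta),$$
the integrand being $\log|x|$ at $\zeta=\infty$. This function is subharmonic, and it is at most $\frac12\log2$ on the closed unit disc. By Jensen's formula, $\langle V_\nu\rangle_r$ is nondecreasing in $r$. It is constant on $(0,1)$ exactly when $\nu$ is carried by $\{|\zeta|\le1\}$. The integrand, restricted to $|x|=r$, is a continuous function of $(\zeta,r)$ with values in $L^1(\mathbb T)$. Hence, uniformly for $r$ in compact subsets of $(0,1]$,
$$\nu\to\mu\quad\Longrightarrow\quad\langle|V_\nu-V_\mu|\rangle_r\to0.\tag{8}$$

Consider a window $(t,p)$ with $t\ge0$, and put $N=t+2p$. Let $Q$ be a multiple of $x^pq_{t,p}(1/x)$ with $\log|Q|=pV_{\nu_{t,p}}$. By (1),
$$Qf=P+x^NR,\qquad\deg P<t+p,$$
where $R$ is analytic in the disc. The coefficient of $x^l$ in $R$ has modulus at most $\|Q\|\sum_{j=0}^p|a_{t+p+l+j}|$. So, if $t=O(p)$ and $r<1$ is fixed,
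$$\max_{|x|\le r}|R|\le\|Q\|\,e^{o(p)}.\tag{9}$$
The approximant $\Pi=P/Q$ has the form $f_t+x^tF$, where $F$ is a quotient of polynomials of degree at most $p$.

For a second window with $t'\ge t$ and $p'\ge p$ we have the classical identity
$$\Pi'-\Pi=\frac{x^NA}{QQ'},\qquad A=RQ'-x^{N'-N}R'Q.\tag{10}$$
Since $x^NA=P'Q-PQ'$, the function $A$ is a polynomial of degree less than $(t'-t)+(p'-p)$.

Finally, reversing a window exchanges $U_0$ and $U_1$, up to the order of rows and columns. It therefore replaces the poles by their reciprocals.

The next lemma is deterministic. Comparing consecutive approximants is a standard device, and the conclusion is related to that of [7]. Here several rays of the Padé table are used to clear the whole disc of convergence.

**Lemma 2.** *Suppose that $\limsup_{k\to\infty}|a_k|^{1/k}\le1$ and that no $q_{t,p}$ vanishes identically. Let $\mu$ be a probability measure on the sphere. Suppose that for every integer $K\ge3$ there are integers $t_p$ with $t_p+2p=Kp+o(p)$ and $\nu_{t_p,p}\to\mu$. Then $\mu$ is carried by $\{|\zeta|\le1\}$.*

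*Proof.* Put $V=V_\mu$ and $m(r)=\langle V\rangle_r$. If the conclusion fails, there are $0<r_0<r_1<r_2<1$ with $m(r_0)<m(r_1)$. Let $b=\log(1/r_2)$. Implied constants will depend only on these radii.

Fix a large $K$. Put $\tau=K^{-1/3}$ and $p_j=\lfloor(1+K^{-2})^j\rfloor$. Let $N_j,Q_j,R_j,\Pi_j$ belong to the window $(t_{p_j},p_j)$, and let $V_j=p_j^{-1}\log|Q_j|$. Let $A_j$ be the polynomial in (10) for the windows $j$ and $j+1$. Since $N_{j+1}-N_j\sim K(p_{j+1}-p_j)\sim p_j/K$, for large $j$ we have
$$\deg A_j\le\frac{2p_j}K,\qquad N_{j+1}-N_j\ge\frac K2(p_{j+1}-p_j),\qquad\max_{|x|\le r_2}|R_j|\le e^{p_j}.$$
By (7) and (10), the numbers $\alpha_j=p_j^{-1}\log\|A_j\|$ are then bounded above by a constant independent of $K$.

Infinitely many $A_j$ are nonzero. Otherwise $\Pi_j$ would eventually be independent of $j$, and equal to $f$ because $N_j-p_j\to\infty$. Then $f$ would be rational, and $q_{t,p}\equiv0$ for large $t$ and $p$.

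Take a large $i_0$. Below, $o(1)$ refers to $i_0\to\infty$ with $K$ fixed. Let $\alpha=\sup_{j\ge i_0}\alpha_j$, which is finite, and choose $i\ge i_0$ with $\alpha_i\ge\alpha-\tau$. Put
$$\kappa=bK/2-\alpha\ge bK/4 .$$
We have no upper bound for $\kappa$, so the estimates must be uniform in it. Let $J$ be the first index with $p_J\ge\kappa p_i$. Then $J-i=O(K^2\log\kappa)=O(\kappa^3)$.

*Choice of a circle.* We have $|1-\zeta x|\ge|1-r|\zeta||$ on $|x|=r$. Jensen's inequality therefore gives
$$\int_{r_1}^{r_2}\exp\Big(-\tfrac12\min_{|x|=r}V_\nu\Big)\,dr=O(1)$$
uniformly in $\nu$. So, outside a set of radii of measure $O(\kappa^3e^{-\kappa^{1/3}/2}+e^{-bK/8})$,
$$V_j\ge-\kappa^{1/3}\quad(i\le j\le J),\qquad V_J\ge-bK/4\qquad\text{on }|x|=r.$$
Since $K$ is large, we can fix such an $r\in[r_1,r_2]$.

*The errors on this circle.* Let $H=\max(|f-\Pi_i|,|f-\Pi_{i+1}|)$. Telescoping (10) up to the index $J$ gives, on $|x|=r$,
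$$\frac H{e^{\alpha p_i}r^{N_i}}\le\sum_{j=i}^{J-1}\frac{e^{-\kappa(p_j-p_i)}}{|Q_jQ_{j+1}|}+\frac{e^{\kappa p_i+p_J-bKp_J/2}}{|Q_J|}.$$
The last term is at most $e^{(2-bK/4)p_J}\le e^{-3p_J}$. A term of the sum with $p_j\ge(1+\tau)p_i$ is at most
$$\exp\big(-\kappa\tau p_j/2+3\kappa^{1/3}p_j\big)\le e^{-3p_j},$$
because $\kappa^{2/3}\tau\ge(b/4)^{2/3}K^{1/3}$. Together these terms are smaller than the term $j=i$, which is at least $2^{-3p_i/2}$.

There remain $O(K^2)$ terms. The logarithm of each, divided by $p_i$, is at most
$$-2V+4\tau|V|+2|V_j-V|+2|V_{j+1}-V| .$$
By (8) we conclude that
$$\langle\log H\rangle_r\le N_i\log r+p_i\big(\alpha-2m(r)+O(\tau)+o(1)\big).\tag{11}$$

*Passing to a smaller circle.* Put
$$R^*=\max(|R_i|,|x^{N_{i+1}-N_i}R_{i+1}|),\qquad Q^*=\max(|Q_i|,|Q_{i+1}|).$$
By (8), $\langle\log Q^*\rangle_s=p_i(m(s)+O(\tau)+o(1))$ for $s=r_0$ and $s=r$. On $|x|=r$ we have $R^*\le r^{-N_i}HQ^*$. As $\log R^*$ is subharmonic, (11) yields
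$$\langle\log R^*\rangle_{r_0}\le\langle\log R^*\rangle_r\le p_i\big(\alpha-m(r)+O(\tau)+o(1)\big).$$
Now $|A_i|\le2R^*Q^*$ by (10). Applying (7) at the radius $r_0$ gives
$$\alpha-\tau\le\alpha_i\le\alpha-m(r)+m(r_0)+O(\tau)+o(1).$$
Since $m(r)\ge m(r_1)$, letting $i_0\to\infty$ gives $m(r_1)-m(r_0)\le O(K^{-1/3})$. This is false for large $K$. $\square$

**Theorem 3.** *Let $a$ be a nondegenerate stationary process with $E\log^+|a_0|<\infty$. Then, almost surely, either $\nu_p$ does not converge or its limit is carried by $\mathbb T$.*

*Proof.* Fix a countable base of open sets in the space of probability measures on the sphere. For a member $\mathcal B$ of the base and an integer $p_0$, consider the stationary random set
$$G(\mathcal B,p_0)=\{t\in\mathbb Z:\ \nu_{t,p}\in\mathcal B\text{ for all }p\ge p_0\}.$$
By Birkhoff's theorem, almost surely each of these sets which contains $0$ has a positive density in both $\mathbb N$ and $-\mathbb N$. Its distance from a real number $s$ is then $o(|s|)$ as $|s|\to\infty$.

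Take such a realization, and suppose that $\nu_p\to\mu$. For every $\mathcal B\ni\mu$, some $G(\mathcal B,p_0)$ contains $0$. Let $\mathcal B$ shrink to $\mu$ slowly as $p$ grows. This gives, for every real $c\ne0$, integers $t_p=cp+o(p)$ with $\nu_{t_p,p}\to\mu$.

With $c=K-2$, Lemma 2 shows that $\mu$ is carried by $\{|\zeta|\le1\}$. With $c=-K$, it applies to the reversed sequence $(a_{-k})$ and the image of $\mu$ under $\zeta\mapsto1/\zeta$. So $\mu$ is also carried by $\{|\zeta|\ge1\}$. $\square$

Theorems 2 and 3 determine the set of almost sure limits under a logarithmic moment. They also show that convergence in probability cannot be strengthened in Theorem 1: if $\mu(\mathbb T)<1$, the sequence $\nu_p$ constructed there diverges almost surely.

The last theorem needs the fact that a rational function of degree $p$ varies little over most arcs much shorter than $1/p$.

**Lemma 3.** *If $F$ is a quotient of polynomials of degree at most $p$, $s$ is real and $0<\epsilon<1$, then*
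$$\lambda\{x:\ |F(xe^{is})-F(x)|>\epsilon|F(x)|\}\le Cp|s|/\epsilon,$$
*where $C$ is an absolute constant.*

*Proof.* It suffices to treat a nonzero polynomial. Then $F(xe^{is})/F(x)=\prod_w(1+y_w)$, where $w$ runs over the roots and $y_w=(e^{is}-1)\,x/(x-w)$. Discard the points $x$ with $|x-w|<2|s|$ for some root, a set of measure $O(p|s|)$. On the rest of $\mathbb T$ we have $|y_w|\le\frac12$, and the integral of $\sum|y_w|^2$ is $O(p|s|)$.

Kolmogorov's inequality [6, Ch. III] states that $\lambda\{|g|>y\}\le Cg(0)/y$ for the boundary values of any $g$ analytic in the disc with $\Re g\ge0$ and $g(0)$ real. On $\mathbb T$, the quotient $x/(x-w)$ is the conjugate of $1/(1-\bar wx)$, and it also equals $1-1/(1-x/w)$ when $w\neq0$. Use the first form for $|w|\le1$ and the second for $|w|>1$, and apply the inequality to the two sums of fractions. This gives $\lambda\{|\sum y_w|>\epsilon/4\}=O(p|s|/\epsilon)$.

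The lemma follows from Markov's inequality and the bound $|\log(1+y)-y|\le|y|^2$ for $|y|\le\frac12$. $\square$

**Theorem 4.** *Let $a$ be a nondegenerate white noise such that*
$$E\int_{\mathbb T}|f_T|^4\,d\lambda=O(T^2)\qquad(T\to\infty).\tag{12}$$
*If $\nu_p$ converges in probability, along some subsequence, to a nonrandom measure $\mu$, then $\mu=\lambda$.*

*Proof.* Normalize the variance to one. Put $V=V_\mu$ and $M=\operatorname{ess\,sup}_{\mathbb T}V$. We claim that $V$ is constant in the open unit disc. Otherwise the maximum principle gives $\langle V\rangle_{1/2}=M-4c$ with $c>0$. The nonrandom set
$$B=\{x\in\mathbb T:\ V(x)>M-c\}$$
has positive measure.

*Approximation of $f_T$ on $B$.* Fix integers $D>(\log4)/c$ and $K\ge2$. Put $T=Kp$ and $t_j=\lfloor jp/D\rfloor$ for $0\le j\le KD$. By stationarity we can pass to a further subsequence along which $\nu_{t_j,p}\to\mu$ almost surely for each $j$. Let $Q_j,R_j,\Pi_j$ belong to the window $(t_j,p)$. Let $A_j$ be given by (10) for consecutive windows, so that $\deg A_j\le p/D$.

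For $r<1$ we have $\|Q_j\|\le r^{-p}\max_{|x|=r}|Q_j|$. Majorize $\log|Q_j|$ by its Poisson integral, use (8), and let $r\to1$. This gives $\log\|Q_j\|\le p(M+o(1))$. Then (7)–(10), at the radius $\frac12$, yield for large $p$
$$\log\|A_j\|\le p\Big(M+\langle V\rangle_{1/2}+\frac{\log4}D+o(1)\Big)\le p\,(2M-3c).$$
By (8), $|Q_jQ_{j+1}|\ge e^{p(2M-5c/2)}$ on $B$, outside a set of measure $o(1)$. Summing (10) over $j$ shows that $\Pi_{KD}-\Pi_0\to0$ in measure on $B$. In other words, almost surely,
$$f_T-F_0+x^TF_1\to0\quad\text{in measure on }B,\tag{13}$$
where $F_0$ and $F_1$ are quotients of polynomials of degree at most $T/K$.

*Contradiction with (12).* Let $\Omega$ be the probability space, $\omega=e^{i\pi/T}$ and $0<\epsilon\le\frac14$. Write $u=F_0(x)$ and $v=x^TF_1(x)$. Rotation by $\omega$ or $\omega^2$ changes $B$ by a set of measure $o(1)$. By (13) and Lemma 3, outside a subset of $\Omega\times B$ of measure $O(1/(K\epsilon))+o(1)$, each of
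$$f_T(x)-(u-v),\qquad f_T(x\omega)-(u+v),\qquad f_T(x\omega^2)-(u-v)$$
has modulus at most $\epsilon(|u|+|v|)+1$. Since $|u|+|v|\le|u-v|+|u+v|$, the difference $g(x)=f_T(x\omega^2)-f_T(x)$ then satisfies
$$|g(x)|\le4\epsilon\big(|f_T(x)|+|f_T(x\omega)|\big)+4 .$$

On the other hand, whiteness gives, for every $x\in\mathbb T$,
$$E|f_T(x)|^2=T,\qquad E|g(x)|^2=\sum_{k=0}^{T-1}|\omega^{2k}-1|^2=2T .$$
Integrate $|g|^2/T$ over $\Omega\times B$, using (12) and the Cauchy–Schwarz inequality on the exceptional set. Letting $p\to\infty$ we obtain
$$2\lambda(B)\le O(\epsilon^2)+O\big((K\epsilon)^{-1/2}\big),$$
with constants independent of $K$ and $\epsilon$. This is false when $\epsilon$ is small and $K$ is large in terms of $\epsilon$. The claim is proved.

It follows that $\mu$ is carried by $\{|\zeta|\le1\}$. The reversed process satisfies the same hypotheses, so $\mu$ is carried by $\mathbb T$. Then, for $|x|<1$,
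$$V(x)=-\tfrac12\log2-\Re\sum_{k\ge1}\frac{x^k}k\int\zeta^k\,d\mu .$$
As $V$ is constant, all these moments vanish, and $\mu=\lambda$. $\square$

The left side of (12) is the sum of $E\,a_ja_k\bar a_l\bar a_m$ over indices in $[0,T)$ with $j+k=l+m$. So (12) holds if the moments up to order four are those of complex Gaussian white noise. It also holds if $E|a_0|^4<\infty$ and every four terms of the noise are independent, or jointly spherical.

For such nondegenerate noises, Theorem 4 and compactness show that $\nu_p\to\lambda$ in probability if and only if the variance of $\int\phi\,d\nu_p$ tends to zero for every continuous $\phi$ on the sphere. The noises of Theorem 1 with $\nu_p\to\mu$ have vanishing variances too, and they have Gaussian moments up to order three, yet $\mu$ is arbitrary.
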